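# Bandit problems with finite-state fidelity rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fidelity bandits problem of Lugosi, Pike-Burke and Savalle, a known bonus determined by past plays is added to the rewards of an adversarial bandit. We study all bonuses computed by a finite automaton. We give a necessary and sufficient condition for sublinear mean regret. For strongly connected aperiodic automata we also give a necessary and sufficient condition for regret $O(\sqrt T)$, and show that its failure forces regret $\widetilde\Omega(T^{3/5})$. The familiar division of bandit problems with memory into rates $\sqrt T$ and $T^{2/3}$ turns out to be incomplete. For every integer $r\ge1$ there is a bonus for two arms, depending on a fixed number of recent plays, whose minimax regret against the best single arm is
$$\widetilde\Theta\big(T^{(4r-1)/(6r-1)}\big).$$
Finally, we determine the minimax rate of every subscription model with eventually periodic fidelity functions.

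## 1 Introduction

A commuter buys coffee each morning from one of a few stalls, whose quality changes unpredictably. One stall gives a free cup for five visits in a row. Another gives a discount to anyone who came three times in the past week. These rules tell the commuter which routines are worth following. They also make it costly to compare the stalls, because an experiment may break a routine.

Lugosi, Pike-Burke and Savalle (2021) introduced *fidelity bandits* to model such situations. They asked for which fidelity rewards a player facing an adversary can have sublinear regret, and analyzed increasing, decreasing and coupon rewards. They left open general periodic rewards, rewards depending on the last $m$ plays, and the tightness of the rates.

We address these questions for every fixed rule with finitely many states, which we call a *program*. Theorem 1 identifies the programs that admit sublinear regret. Our main result, Theorem 2, concerns *forgiving* programs, in which any state can be reached from any other in a fixed number of rounds. It characterizes square-root regret by a linear-algebraic condition. When the condition fails, it bounds the regret exponent from both sides by terms of the sequence
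$$\tfrac35,\ \tfrac7{11},\ \tfrac{11}{17},\ \tfrac{15}{23},\ \dots$$
or by its limit $2/3$. Theorem 3 shows that every term is the exact exponent of a two-armed problem with the classical benchmark. Theorem 4 settles the eventually periodic subscription model. Table 1 collects the results.

| Programs | Case | Minimax mean regret |
|---|---|---|
| All (Section 3) | condition (2) fails | $\Theta(T)$ |
| | condition (2) holds | $O(T^{2/3})$ |
| Forgiving (Section 4) | one routine is always optimal | $O(1)$ |
| | otherwise, if (3) holds at every wall | $\Theta(\sqrt T)$ |
| | all remaining programs | $\widetilde\Omega(T^{3/5})$ and $O(T^{2/3})$ |
| Window (Section 5) | one example for each $r\ge1$ | $\widetilde\Theta(T^{(4r-1)/(6r-1)})$ |
| Subscription (Section 6) | explicit criterion | $O(1)$, $\Theta(\sqrt T)$ or $\widetilde\Theta(T^{2/3})$ |

*Table 1: Main results. A tilde hides at most one factor of $\log T$.*

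### 1.1 Related work

Mini-batching gives regret $O(T^{2/3})$ against adversaries with bounded memory (Arora et al., 2012). The same exponent is attainable in deterministic Markov decision processes (Dekel and Hazan, 2013). Dekel et al. (2014a) proved it optimal for switching costs, and Gan (2026) found the exact logarithmic factor. Dekel et al. (2014b) gave further problems with memory that have rate $\sqrt T$ or $T^{2/3}$. The closest classification is that of Cesa-Bianchi et al. (2026), who show that feedback graphs with switching costs have exponent $1/2$, $2/3$ or $1$. Other exponents occur in partial monitoring with infinitely many outcomes (Lattimore, 2022). Rewards depending on a window of plays were studied in a stochastic setting by Malik et al. (2022).

Several of our tools come from this literature. Cesa-Bianchi et al. (2026) and Gan (2026) pay for the variance of an estimator with gains made by reacting to observations. Our jump bet is a version of Gan's detour, and Gan also compares windows placed at a random time. The reduction to neighboring pairs follows Foster and Rakhlin (2012) and Bartók et al. (2014). Hiding a small gap under noise at several scales is due to Dekel et al. (2014a).

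The intermediate exponents come from two further ingredients. The player bets on changes of the rewards by reordering plays without losing any bonus. The adversary uses mean-reverting noise on which such bets earn little.

## 2 Problem setup

There are $K\ge2$ arms and a known horizon $T$. An oblivious adversary fixes base rewards $X_1,\dots,X_T\in[0,1]^K$.

A *program* is a known finite directed multigraph on a set $\mathcal S$ of states, all reachable from an initial state. Each state $s$ has one outgoing edge for each arm $j$, with bonus $\psi(s,j)\in[0,1]$. In round $t$ the player, in state $s$, selects an arm $J_t$, possibly at random. The player receives and observes $Y_t=X_{t,J_t}+\psi(s,J_t)$ and follows that edge.

Throughout, $c$ and $C$ are positive constants that depend only on the program and may change between occurrences. Bounds are stated for large $T$. A *cycle* is a closed walk without repeated states.

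### 2.1 Regret

Let $V_T(\mu)$ be the largest total reward of a sequence of $T$ arms when every $X_t$ equals $\mu$. This is the optimal value of the stochastic problem with means $\mu$. The *minimax mean regret* is
$$\mathfrak R_T^*=\inf_{\text{policies}}\ \sup_{X_1,\dots,X_T}\Big(V_T(\widehat\mu_T)-\mathbb E\sum_{t=1}^TY_t\Big),\qquad \widehat\mu_T=\frac1T\sum_{t=1}^TX_t .$$
Lugosi et al. (2021) defined the mean regret for loyalty points. The formula above extends their definition to every program.

For a closed walk $\Gamma$, let $g_\Gamma(\mu)$ be its average reward per round under constant base rewards $\mu$. This function is affine, and its gradient is the vector of arm frequencies. Let $g$ be the maximum of $g_\Gamma$ over cycles. Erasing cycles from a walk leaves fewer than $|\mathcal S|$ edges, so
$$|V_T(\mu)-Tg(\mu)|\le C.\tag{1}$$

A *plan* $a$ is a function $g_a=g_\Gamma$ whose *cell* $\{\mu\in[0,1]^K:g_a(\mu)=g(\mu)\}$ has nonempty interior. The cells cover the cube. Two plans are *neighbors* if their cells share a face of dimension $K-1$, called a *wall*. To *follow* plan $a$ means to run around a cycle representing it from a uniformly random starting point. This earns $g_a(X_t)$ in expectation in each round $t$.

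### 2.2 Fidelity reward functions

A program is *forgiving* if, for some $D$, every ordered pair of states is joined by a walk of length exactly $D$. Two families will serve as examples.

In the *window model*, the bonus is any function of the last $m$ plays. The state is the list of the previous $m-1$ plays.

In the *subscription model*, the $k$-th consecutive play of arm $j$ earns $f_j(k)$. We assume that each $f_j$ is eventually periodic. The state is the pair $(j,k)$, with large $k$ reduced modulo the period.

Both models are forgiving. In both, the convention for the initial state changes the total bonus by at most $C$.

### 2.3 Periods and moves

Fix a common multiple $D$ of all cycle lengths. For a forgiving program, take $D$ also as in the definition above. Changing $T$ by less than $D$ changes $\mathfrak R_T^*$ by at most $C$, so we assume that $D$ divides $T$.

We group rounds into *periods* of length $D$. The base rewards of period $n$ form an array $x_n\in[0,1]^{D\times K}$. A *move* $e$ is a walk of length $D$. Its *pattern* $v(e)\in\{0,1\}^{D\times K}$ marks the arms played, so its base reward is $\langle v(e),x_n\rangle$. We write $v_n$ for the player's pattern in period $n$. A vector in $\mathbb R^K$ is identified with the array all of whose rows equal it.

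## 3 General programs: sublinear regret

Consider the graph whose edges are moves, restricted to the states reachable by moves from the initial state. A *class* is a strongly connected component of this graph that contains a closed walk. Let $g_Z(x)$ be the best average reward per round of a closed walk in class $Z$ when every period has base rewards $x$. Let $\bar x$ be the average of the rows of $x$.

**Theorem 1.** *If there is a probability distribution $\nu$ on the classes such that*
$$\sum_Z\nu_Z\,g_Z(x)\ge g(\bar x)\qquad\text{for all }x\in[0,1]^{D\times K},\tag{2}$$
*then $\mathfrak R_T^*=O(T^{2/3})$. Otherwise $\mathfrak R_T^*=\Theta(T)$.*

A forgiving program has one class and satisfies (2), as one sees by following the best plan for $\bar x$. The condition fails, for example, if the first arm played is the only one that ever earns a bonus, of size $1/2$.

*Proof.* Suppose that (2) holds. Draw $Z\sim\nu$ and travel there. Every state of $Z$ lies on a cycle of the program, and hence has a loop move. Thus any two states of $Z$ are joined by a fixed number of moves.

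Consider the finitely many sequences that run around a cycle of moves in $Z$ from some starting point. Averaging over starting points shows that the best of them earns at least $Tg_Z(\widehat x)$, where $\widehat x$ is the average of the $x_n$. Use EXP3 (Auer et al., 2002) to select one sequence for each batch of $B$ periods. Join it during the first $C$ periods, and give EXP3 its reward over the rest of the batch. Since EXP3 has regret $O(\sqrt n)$ over $n$ rounds with bounded rewards, the loss is $O(\sqrt{TB}+T/B+B)$. Take $B=\lceil T^{1/3}\rceil$, average over $Z$, and apply (1) and (2).

Suppose that (2) fails. By compactness there is $\gamma>0$ such that every $\nu$ has a witness $x$ with $\sum_Z\nu_Zg_Z(x)\le g(\bar x)-\gamma$. Fix a policy with worst-case regret at most $R$, where $R\ge1$. We build a reward sequence in stages.

When a stage begins after $n$ periods, let $\nu$ be the law of the player's class, with states outside all classes assigned arbitrarily. Repeat a witness $x$ for $\nu$. End the stage at the first period $n'$ by whose end the player has left the stage's initial strongly connected component with probability above $\gamma/4$. If there is no such period, put $n'=T/D$.

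Rewards lie in $[0,2]$, so the expected reward in this stage is at most $D(n'-n)(g(\bar x)-\gamma/2)+C$. If we completed the sequence with the constant vector $\bar x$, then (1) would give
$$R\ge \gamma D(n'-n)/2-2Dn-C.$$
Hence $n'\le C(n+R)$. A walk changes component fewer than $|\mathcal S|$ times, so there are at most $4|\mathcal S|/\gamma+1$ stages. Iterating gives $T\le CR$. ∎

## 4 Forgiving programs: minimax rates

### 4.1 Optimal walks at a wall

Fix the wall between plans $a$ and $b$. Choose $\mu\in(0,1)^K$ in its relative interior, avoiding those hyperplanes $\{g_\Gamma=g_a\}$, with $\Gamma$ a cycle, that do not contain the wall. A cycle is optimal at $\mu$ exactly when $g_\Gamma$ is a convex combination of $g_a$ and $g_b$. Let $G$ be the union of these cycles. This is the critical graph of max-plus algebra.

The strongly connected components of the graph of moves contained in $G$ are called *tracks*, numbered $1,\dots,M$. They are the cyclic classes of the components of $G$. A move in $G$ stays in its track, and every state of $G$ has a loop move in $G$. The *support* $A_i$ of track $i$ is the set of array entries used by its moves. These are the rewards that can be observed there. We write $\mathbb R^{A_i}$ for the arrays vanishing outside $A_i$.

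Let $\mathcal P$ be the convex hull of the average patterns of closed walks of moves in $G$. Equivalently, $\mathcal P$ is the set of mean patterns of stationary random walks of such moves. Put
$$\mathcal E=\operatorname{span}(\mathcal P-\mathcal P),\qquad d=\nabla g_b-\nabla g_a .$$
Following the two plans shows that $\nabla g_a,\nabla g_b\in\mathcal P$, so $d\in\mathcal E$. The wall is *transparent* if
$$d\in\sum_{i=1}^M\big(\mathcal E\cap\mathbb R^{A_i}\big).\tag{3}$$
In words, the difference between the plans splits into parts that the player can both observe and bet on.

We next measure how badly (3) may fail. A *swap* is a pair of walks of moves $(e_0,\dots,e_n)$ and $(e'_0,\dots,e'_n)$ in one track with the same endpoints. Its polynomial is
$$\delta(z)=\sum_l\big(v(e_l)-v(e'_l)\big)z^l .$$
An array $h$ is an *$r$-limit* if some linear combination of swap polynomials equals $(1-z)^rh(z)$, where $h(z)$ is a polynomial array with $h(1)=h$. It is *visible* if the swaps can be taken from tracks $i$ with $h\in\mathbb R^{A_i}$.

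Let $\mathcal E_r^-$ be spanned by $\mathcal E$ and the $r$-limits, and $\mathcal E_r^+$ by $\mathcal E$ and the visible $r$-limits. The *orders* $r_-$ and $r_+$ of the wall are the least $r\ge0$ for which (3) holds with $\mathcal E_r^-$ and $\mathcal E_r^+$, respectively, in place of $\mathcal E$. An order is infinite if no such $r$ exists.

Clearly $r_-\le r_+$. Prepending a loop to a swap multiplies its polynomial by $z$, so the spaces increase with $r$. Closing a swap with a common return walk shows that $\mathcal E_0^\pm=\mathcal E$. Thus either order vanishes exactly when the wall is transparent.

The orders of the program are the maxima over its walls. Define
$$\alpha(r)=\frac{4r-1}{6r-1}\quad(r\ge1),\qquad\alpha(\infty)=\frac23 .$$

**Theorem 2.** *Consider a forgiving program.*

1. *If it has one plan, then $|\mathfrak R_T^*|\le C$.*
2. *If it has several plans and every wall is transparent, then $\mathfrak R_T^*=\Theta(\sqrt T)$.*
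3. *Otherwise $1\le r_-\le r_+\le\infty$, and*
$$c\,\frac{T^{\alpha(r_-)}}{\log T}\le\mathfrak R_T^*\le C\,T^{\alpha(r_+)} .$$

Part 1 follows from (1) by following the plan. The other upper bounds are proved below, and the lower bounds in Appendix A.

The exponents have a simple heuristic explanation. A change of track has constant cost. If the player can usefully average $\ell$ observations on each side of the change, the regret is about $T^{2/3}\ell^{-1/3}$. Bounded noise that defeats longer averages must revert to its mean in time $\ell^2$. Swaps of order $r$ earn about $\ell^{-2r}$ per round from this reversion. Equating $T^{2/3}\ell^{-1/3}$ and $T\ell^{-2r}$ gives $\alpha(r)$.

We need two elementary facts. Let $p^i$ be the mean pattern of stationary simple random walk on $G$, conditioned to start in track $i$. It is positive on $A_i$. Put $p^0=M^{-1}\sum_ip^i$.

**Lemma 1.** *(a) There is $\gamma>0$ such that, under constant base rewards $\mu$, a walk of length $t$ with $N$ edges outside $G$ earns at most $tg(\mu)-\gamma N+C$. A walk inside $G$ earns at least $tg(\mu)-C$.*

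*(b) The array $p^0$ lies in the relative interior of $\mathcal P$, and $p^0=(1-\lambda)\nabla g_a+\lambda\nabla g_b$ for some $\lambda\in[0,1]$.*

*Proof.* Subtract any cycle of $G$ from the sum of all optimal cycles. The remainder is a nonnegative circulation, and hence a sum of cycles. No cycle has average reward above $g(\mu)$, so the subtracted cycle is optimal. Part (a) now follows by decomposing the walk into cycles and a short path.

The array $p^0$ is the linear image of a normalized circulation that is positive on every move in $G$. Such a circulation is a relative interior point, and so is its image. Averaging over the cyclic classes of a component removes the conditioning. The resulting edge law is the same in every round and is a mixture of optimal cycles. This proves (b). ∎

### 4.2 Comparing two plans

Theorem 1 covers $r_+=\infty$, so let $r=r_+<\infty$. For an integer $\ell\ge2$, put
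$$L=\ell^2,\qquad B=\begin{cases}2|\mathcal S|\,\ell,&r=0,\\ 2|\mathcal S|\,L^r,&r\ge1.\end{cases}$$
We divide time into *blocks* of $B$ periods, each preceded by a spare period. The intended play in a block consists of boundedly many pieces of walks. Passing between pieces sacrifices one period, at cost at most $C$. No period whose observations are needed will be sacrificed.

A *probe* plays independent uniform arms for one period. It can start from any state, costs at most $C$, and gives a bounded unbiased estimate of that period's array.

For a block with average base reward vector $\bar X$, write $R_a=BD\,g_a(\bar X)$. The next lemma is the main step of the upper bound.

**Lemma 2.** *For each wall $\{a,b\}$ and each $k\in\{0,\dots,\ell\}$ there is a test with the following properties. It uses at most one probe. It takes over a random union of at most $C$ intervals of the block, which contains every period with the same known probability $\theta\le k/\ell$. It outputs $\widehat\Delta$ with*
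$$|\widehat\Delta|\le C,\qquad \mathbb E\widehat\Delta=(R_b-R_a)/B .$$
*Its expected reward in the periods taken over is at least*
$$\theta\big((1-\lambda)R_a+\lambda R_b\big)+ck\,\mathbb E\widehat\Delta^2-C .$$

*Proof.* Number the periods of the block $1,\dots,B$. Put $y_n=x_n-\mu$ there, and $y_n=0$ for all other integers $n$. For an array $h$, write $y^h_n=\langle h,y_n\rangle$. Then $R_b-R_a=\sum_ny_n^d$. For $k=0$, take $\theta=0$ and probe a uniformly random period. Now let $k\ge1$.

We let $z$ act on sequences as the delay $(zy)_n=y_{n-1}$, and put
$$S_k(z)=(1+z+\dots+z^{k-1})/k .$$
The norm $\|\cdot\|$ is that of $\ell^2(\mathbb Z)$, and $\|\cdot\|_1$ is the sum of the absolute coefficients of a polynomial.

By the definition of $r_+$, we may write
$$d=\sum_id_i,\qquad d_i=f_i+h_i\in\mathbb R^{A_i},$$
where $f_i\in\mathcal E$ and the $h_i$ lie in the span of a fixed finite set $\mathcal H$ of visible $r$-limits. If $r=0$, take $\mathcal H$ empty. Let $\mathcal F$ be a basis of $\mathcal E$.

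The test selects uniformly among a *measurement*, a *jump bet* for each $f\in\mathcal F$, and a *swap bet* for each $h\in\mathcal H$. Each routine walks in $G$ and takes over all periods with equal probability, at most $k/\ell$. Define its *profit* as
$$\mathbb E\sum_{n\text{ taken over}}\langle v_n-p^0,y_n\rangle .$$
By Lemma 1, it suffices to show that the sum of the profits is at least $ck\,\mathbb E\widehat\Delta^2-C$.

*Step 1: the measurement.* Draw $\tau$ uniformly from $\{1-B,\dots,B\}$. Let $I_i$ consist of the $k$ periods ending at $\tau+2ik$. On the part of $I_i$ inside the block, run the stationary walk defining $p^i$, entering it during the preceding period. Since $2Mk\le B$, each period belongs to $I_i$ with probability $k/(2B)$. Hence the profit is zero. Set
$$U=\frac2k\sum_i\sum_{n\in I_i}\sum_{\iota\in A_i}\frac{d_i(\iota)\,v_n(\iota)\,y_n(\iota)}{p^i(\iota)} .$$
This quantity is observable and bounded, and
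$$\mathbb E[U\mid\tau]=2\sum_i(S_ky^{d_i})_{\tau+2ik}.$$
Therefore $\mathbb EU=(R_b-R_a)/B$. The moves in each track form an irreducible aperiodic finite Markov chain. Their covariances decay geometrically, so $\operatorname{Var}(U\mid\tau)\le C/k$.

Next,
$$\sum_iz^{-2ik}y^{d_i}=\sum_iz^{-2ik}y^{f_i}+y^{\sum_ih_i}+\sum_i(z^{-2ik}-1)y^{h_i},$$
and $\sum_ih_i=d-\sum_if_i\in\mathcal E$. It follows that
$$k\,\mathbb EU^2\le\frac{Ck}B\Big(\sum_{f\in\mathcal F}\|S_ky^f\|^2+\sum_{h\in\mathcal H}\|(1-z^k)S_ky^h\|^2\Big)+C.\tag{4}$$
Let $\widehat\Delta$ be $U$ times the number of routines if the measurement is selected, and zero otherwise. The bets will pay for the two sums in (4).

*Step 2: the jump bet for $f$.* By Lemma 1(b), $p^0\pm\kappa f\in\mathcal P$ for a constant $\kappa>0$. Draw $\tau$ as before, and independently draw $\tau'$ uniformly from $\{0,\dots,k-1\}$. Using a probe at $\tau$, draw a sign whose mean given $\tau$ is $cy^f_\tau$. If $\tau\le0$, no probe is needed.

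On the periods $\tau+1,\dots,\tau+\tau'$ inside the block, run a stationary walk with mean pattern $p^0\pm\kappa f$, according to the sign. Each period is taken over with probability $(k-1)/(4B)$. The profit is
$$\frac cB\sum_n\sum_{l=1}^{k-1}\Big(1-\frac lk\Big)y_n^fy^f_{n+l}
=\frac c{2B}\Big(k\|S_ky^f\|^2-\|y^f\|^2\Big),\tag{5}$$
and $\|y^f\|^2\le CB$.

*Step 3: betting with one swap.* Let $\delta$ be a swap in a track $i$ with $h\in\mathbb R^{A_i}$. We claim that there is a constant $l_0$ with the following property. For any polynomial $\phi(z)=\sum_{l\ge l_0}\phi_lz^l$ with $\|\phi\|_1\le C$, and any sufficiently small constant $|\kappa|$, the player can walk in $G$ throughout the block with
$$\mathbb Ev_n=p^0+\kappa\big(\delta(z)\phi(z)y^h\big)_n.\tag{6}$$

Add to the track a new path with the same endpoints and length as the swap. Run stationary simple random walk on this enlarged graph of moves, independently of the rewards. Let $O_n(\iota)$ indicate that in period $n$ it makes an original move that uses entry $\iota$. Let $\pi_l(\iota)$ be the probability that $O_{n-l}(\iota)=1$ and that the walk enters the new path in period $n$. The chain is irreducible and aperiodic, so for some $l_0$ we have $\pi_l(\iota)\ge c$ whenever $l\ge l_0$ and $\iota\in A_i$.

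The player copies the original moves. When the walk enters the new path in period $n$, the player computes
$$\widehat u_n=\sum_{l\ge l_0}\phi_l\sum_{\iota\in A_i}\frac{h(\iota)\,y_{n-l}(\iota)\,O_{n-l}(\iota)}{\pi_l(\iota)} .$$
This is bounded and uses only past observations. The player takes the first branch of the swap with probability $\frac12+\kappa'\widehat u_n$, and the second branch otherwise. By construction,
$$\mathbb E\big[\widehat u_n\mathbf 1_{\{\text{entry at }n\}}\big]=(\phi(z)y^h)_n .$$
Thus (6) holds with $\kappa'$ in place of $\kappa$, and with $p^0$ replaced by the mean pattern $p'\in\mathcal P$ obtained from fair coins.

By Lemma 1(b), $p^0=\beta p'+(1-\beta)p''$ for some $p''\in\mathcal P$ and a constant $\beta>0$. Run the construction with probability $\beta$, and otherwise run a stationary walk with mean pattern $p''$. Taking $\kappa'=\kappa/\beta$ proves the claim.

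Since $h\in\mathcal H$ is visible, we may mix over the swaps that define it. This gives (6) with $(1-z)^rh(z)$ in place of $\delta(z)$ and with a constant $\kappa>0$.

*Step 4: the swap bet for $h$.* On the unit circle, write $|(1-z^k)S_k(z)|^2=\sum_lc_lz^l$. Explicitly,
$$c_l=2t_l-t_{l-k}-t_{l+k},\qquad t_l=(k-|l|)_+/k^2 .$$
The $c_l$ are symmetric, sum to zero, and vanish for $|l|\ge2k$. They satisfy $|c_l|\le2/k$ and $|c_l-c_{l+1}|\le4/k^2$. Consequently the polynomial $P(z)=k^{-1}(c_0+2\sum_{l\ge1}c_lz^l)$ vanishes at $1$, and
$$\langle Py^h,y^h\rangle=\frac1k\|(1-z^k)S_ky^h\|^2,\qquad
\Big\|\frac P{1-z}\Big\|_1\le C,\qquad\|(1-z)P\|_1\le\frac C{k^2}.$$
Choose
$$\phi(z)=z^{l_0}\,\frac{P(z)}{1-z}\left(\frac{1-S_L(z)}{L(1-z)}\right)^{r-1}.$$
The expression in parentheses is a polynomial of norm at most one, so $\|\phi\|_1\le C$. Moreover,
$$(1-z)^rh(z)\phi(z)=L^{1-r}z^{l_0}h(z)P(z)(1-S_L(z))^{r-1}=L^{1-r}\big(hP(z)+Q(z)\big),$$
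where $\|Q\|_1\le C/k^2$. To see this last bound, note that $z^{l_0}h(z)-h$ is a fixed multiple of $1-z$, and that
$$\|PS_L\|_1=\Big\|\frac P{1-z}\cdot\frac{1-z^L}L\Big\|_1\le\frac CL\le\frac C{k^2}.$$

The swap bet runs the walk of Step 3 with probability $k^2/L\le k/\ell$, and otherwise takes over nothing. Its profit is at least
$$\kappa\frac{k^2}{L^r}\Big(\frac1k\|(1-z^k)S_ky^h\|^2-\frac{CB}{k^2}\Big)\ge\frac{ck}B\|(1-z^k)S_ky^h\|^2-C.\tag{7}$$
Summing (5) and (7) over the bets and comparing with (4) completes the proof. ∎

### 4.3 Minimizing the mean regret

The policy in Figure 1 combines the tests.

> **Input:** $\ell$ and a learning rate $\eta$.
> **Initialize:** $\omega$ is the uniform distribution on ordered pairs of neighbors.
>
> For each block:
>
> 1. Find a distribution $q$ on plans with $\sum_bq_a\omega_{ab}=\sum_bq_b\omega_{ba}$ for all $a$, that is, a stationary law for the transition rates $\omega$.
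> 2. Draw a wall $\{a,b\}$ uniformly and run its test with $k=\lfloor\ell\min(q_a,q_b)\rfloor$.
> 3. In the periods not taken over, follow a plan drawn independently from $q'$, where $(1-\theta)q'=q-\theta((1-\lambda)\mathbf 1_a+\lambda\mathbf 1_b)$.
> 4. Put $\xi_{ab}=q_a\widehat\Delta$, $\xi_{ba}=-q_b\widehat\Delta$, and $\xi=0$ elsewhere. Multiply $\omega$ coordinatewise by $e^{\eta\xi}$ and normalize.

*Figure 1: The policy for forgiving programs. Step 3 is well defined because $\theta\le\min(q_a,q_b)$.*

*Proof of the upper bounds in Theorem 2.* Unlabeled sums below run over complete blocks. Let
$$\Sigma=\mathbb E\sum\min(q_a,q_b)\widehat\Delta^2,$$
where $\{a,b\}$ is the wall drawn in the block. By Lemma 2 and the choice of $q'$,
$$\mathbb E\sum_{t=1}^TY_t\ge\mathbb E\sum\sum_aq_aR_a+c\ell\Sigma-CT/B.\tag{8}$$

If $\eta\|\xi\|_\infty\le1$, the usual analysis of exponential weights, using $e^x\le1+x+x^2$, gives for every ordered pair of neighbors
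$$\sum\xi_{ab}\le\sum\langle\omega,\xi\rangle+C/\eta+\eta\sum\langle\omega,\xi^2\rangle .$$
Given the past, the mean of $\xi_{ab}$ is $q_a(R_b-R_a)/B$ divided by the number of walls. Stationarity of $q$ therefore makes the mean of $\langle\omega,\xi\rangle$ zero. It also gives $q_a\omega_{ab}\le q_b$, and so $\omega_{ab}q_a^2\le\min(q_a,q_b)$. Hence
$$\mathbb E\sum q_a(R_b-R_a)\le CB(1/\eta+\eta\Sigma).\tag{9}$$

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Within the cube, the cell of $a$ is defined by the inequalities $g_b\le g_a$ for its neighbors $b$. Thus, on the cube,
$$g-g_a\le C\max_{b\text{ neighbor of }a}(g_b-g_a)_+ .$$
Apply this at the average of the block means $\bar X$ with weights $\mathbb Eq_a$. It shows that (9) holds for every plan $b$, with a larger constant.

Take for $b$ the best plan at $\widehat\mu_T$, sum over $a$, and use (8). Including the spare periods and the last incomplete block, the regret is at most
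$$CB/\eta+(CB\eta-c\ell)\Sigma+CT/B+CB .$$
Let $\eta$ be a small constant multiple of $\ell/B$. The bound becomes $C(B^2/\ell+T/B)$. Choose $\ell=\lceil\sqrt T\rceil$ if $r=0$, and $\ell=\lceil T^{1/(6r-1)}\rceil$ if $r\ge1$. ∎

## 5 Window model: infinitely many rates

The intermediate rates occur even when single-arm strategies are optimal. In the following programs the mean regret agrees, up to an additive constant, with the policy regret of Arora et al. (2012).

**Theorem 3.** *For each integer $r\ge1$ there is a two-armed window program, with bonuses in $\{0,1\}$ and window length $2^{r+4}+1$, whose minimax regret against the best single-arm strategy lies between*
$$c\,T^{(4r-1)/(6r-1)}/\log T\qquad\text{and}\qquad C\,T^{(4r-1)/(6r-1)} .$$

*Proof.* We use the classical Prouhet–Thue–Morse words $\tau_0=1$ and $\tau_{i+1}=\tau_i\bar\tau_i$, where the bar exchanges arms 1 and 2. Put $n=2^{r+1}$.

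Consider two-sided sequences of the following form. The odd positions repeat $1^n2^n$, with a repetition starting at position 1. The even positions are cut into consecutive groups of $2^r$, one starting at position 0, and each group carries either $\tau_r$ or $\bar\tau_r$. We call the even positions *free*. A *schedule* is any shift of such a sequence, with the free positions shifted accordingly.

The bonus is 1 if the last $8n+1$ plays are constant or occur in a schedule. Otherwise it is 0. Clearly $g(\mu)=1+\max(\mu_1,\mu_2)$. So there is one wall, and the benchmark is the best single arm up to an additive constant.

Along the free positions, no three consecutive letters are equal. Along the other positions, runs have length $n\ge4$. Thus any $8n$ consecutive letters of a schedule are nonconstant and determine its shift modulo $4n$. It follows that the walks in $G$ are the constant walks and the pieces of schedules, and that $4n$ divides $D$. There are two constant tracks and one track for each shift. In a track of the latter kind, both arms are available in the rounds of one parity, and only one arm in each other round.

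All arrays in $\mathcal E$, all swap coefficients and all limits have zero row sums. Encode a polynomial array $\sum_l\delta_lz^l$ with zero row sums by
$$\sum_l\sum_{t=0}^{D-1}\delta_l(t,1)\,\zeta^{lD+t}.$$
Multiplication by $z$ becomes multiplication by $\zeta^D$. The two walks of a swap share their initial and final windows, so they differ only in complete groups. Changing the group that starts at round $t\ge0$ contributes
$$\pm\zeta^t\Pi(\zeta),\qquad\Pi(\zeta)=\prod_{i=1}^r\big(1-\zeta^{2^i}\big).$$

We first show that $r_-\ge r$. Put $w(t,1)=(-1)^t$ and $w(t,2)=0$. Every closed walk of moves in $G$ plays arm 1 equally often in even and odd rounds, so $w\perp\mathcal E$. At $\zeta=-1$, the polynomial $\Pi$ has a zero of order $r$, while $1-\zeta^D$ has a simple zero. So if $(1-z)^{r-1}h(z)$ is a combination of swaps, the encoding of $h(z)$ vanishes at $-1$. This says that $\langle h(1),w\rangle=0$, and hence $w\perp\mathcal E^-_{r-1}$.

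An element of $\mathcal E^-_{r-1}\cap\mathbb R^{A_i}$ is supported on rows of one parity. Being orthogonal to $w$, it has first-column sum zero. The first-column sum of $d$ is $\pm D$, so $r_-\ge r$.

We now show that $r_+\le r$. For every $t\ge0$, the polynomial $\zeta^t\Pi(\zeta)$ encodes a swap in a track whose free rounds have the parity of $t$. Also, $\Pi$ divides $(1-\zeta^D)^r$, and the quotient is a polynomial in $\zeta^2$. Hence $\zeta^t(1-\zeta^D)^r$ is a combination of swaps from tracks of that parity. The array with row $t$ equal to $(1,-1)$ and all other rows zero is therefore a visible $r$-limit supported in a track. These arrays sum to $\pm d$.

Thus $r_-=r_+=r$, and Theorem 2 applies. ∎

## 6 Subscription model: eventually periodic fidelity rewards

In the subscription model there are no intermediate rates.

**Theorem 4.** *Consider a subscription model with eventually periodic fidelity functions and at least two plans. If at some wall the graph $G$ is a disjoint union of cycles, then*
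$$cT^{2/3}/\log T\le\mathfrak R_T^*\le CT^{2/3}.$$
*Otherwise $\mathfrak R_T^*=\Theta(\sqrt T)$. The second case holds whenever each $f_j$ is nonincreasing or is a coupon function, that is, pays a fixed amount at the multiples of a fixed integer.*

*Proof.* If $G$ is a disjoint union of cycles, all swap polynomials vanish and each $A_i$ has one entry per row. Arrays in $\mathcal E$ have zero row sums, so $r_-=\infty$. Theorem 2 gives the first claim.

Write $F_j(k)=\sum_{l\le k}f_j(l)$. Define the *excess* of a run of $k$ plays of arm $j$ as
$$e_j(k)=F_j(k)+k(\mu_j-g(\mu)).$$
For $i\ne j$, the word $i^kj^l$ gives a closed walk. Therefore $e_i(k)+e_j(l)\le0$, with equality exactly when this walk lies in $G$. Now take any closed walk in $G$ that uses several arms. Its excesses sum to zero, so every pair of consecutive runs has total excess zero and gives a closed walk in the same component.

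Suppose that a component of $G$ is not a cycle. We claim that it contains two closed walks with different arm frequencies. Take a closed walk through all its edges. It uses several arms. If all its pairs of consecutive runs have the same frequencies, it is a power of one word $i^kj^l$. Since the component is not a cycle, one of these two runs repeats a state. This gives a single-arm closed walk and proves the claim.

Start the two closed walks in the same track, and repeat them to a common length divisible by $D$. After both are advanced by $t$ rounds, the difference of their average patterns lies in some $\mathcal E\cap\mathbb R^{A_i}$. The average of these differences over $t=0,\dots,D-1$ is a nonzero multiple of $d$. The wall is thus transparent, which proves the second claim.

For the last claim, let $\bar f_j$ be the long-run mean of $f_j$. For nonincreasing and coupon functions, $F_j(k)-k\bar f_j$ attains its maximum over $k\ge0$ infinitely often.

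Suppose that $G$ is a disjoint union of cycles. There are at least two, one for each plan. Two disjoint cycles $i^kj^l$ and $i'^{k'}j'^{l'}$ would use four distinct arms. Their four excesses sum to zero, so $i^ki'^{k'}$ would lie in $G$ and join them. Hence some cycle uses a single arm $j$, and $\mu_j+\bar f_j=g(\mu)$.

Choose a maximizer $k$ of $e_j$ so large that the run ends on this cycle. Then $e_j(k)\ge0$. Another cycle of $G$ supplies an arm $i\ne j$ and a length $l$ with $e_i(l)\ge-e_j(k)$. Indeed, if that cycle avoids $j$, one of its arms has a run of nonnegative excess. If it uses $j$, take the run following a run of $j$. Thus $j^ki^l$ lies in $G$ and leaves the single-arm cycle, a contradiction. ∎

If all arms share a nondecreasing, nonconstant and eventually constant fidelity function, every run has negative excess. The first case of the theorem then applies.

*Remark.* For decreasing subscriptions, Lugosi et al. (2021) obtain regret $\widetilde O(T^{2/3})$ against a class of periodic sequences. Their benchmark differs from the mean benchmark, and their exponent is optimal for it. To see this, take $K=2$ and $f=(1,0,0,\dots)$. Their class contains $1212\ldots$ and $2121\ldots$. Exchanging the arms in even rounds gives the bandit problem with unit switching costs, whose regret is $\Omega(T^{2/3}/\log T)$ (Dekel et al., 2014a).

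## 7 Conclusion

We have characterized sublinear mean regret for all finite-state fidelity programs, and square-root regret for all forgiving ones. Forgiving programs have no exponent strictly between $1/2$ and $3/5$, and infinitely many between $3/5$ and $2/3$.

Three questions remain. Theorem 2 does not identify the exponent when $r_-<r_+$. For programs that are not forgiving, we have only the dichotomy of Theorem 1. Finally, our constants depend on the program, so the results do not cover fidelity functions that change with the horizon.

## References

Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39.

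Cesa-Bianchi, N., Cesari, T., Colomboni, R., Esposito, E., Fusco, F., and Koren, T. (2026). The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.

Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014a). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014b). Online learning with composite loss functions. *COLT*.

Dekel, O. and Hazan, E. (2013). Better rates for any adversarial deterministic MDP. *ICML*.

Foster, D. P. and Rakhlin, A. (2012). No internal regret via neighborhood watch. *AISTATS*.

Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.

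Lugosi, G., Pike-Burke, C., and Savalle, P.-A. (2021). Bandit problems with fidelity rewards. arXiv preprint.

Malik, D., Li, Y., and Singh, A. (2022). Complete policy regret bounds for tallying bandits. arXiv:2204.11174.

## Appendix A. Proofs of the lower bounds in Theorem 2

### A.1 The square-root bound

Fix a wall, and draw independent Bernoulli base rewards with mean vector $\mu$. Every policy has expected reward at most $Tg(\mu)+C$. On the other hand,
$$\mathbb Eg(\widehat\mu_T)\ge g(\mu)+\tfrac12\mathbb E\big|g_b(\widehat\mu_T)-g_a(\widehat\mu_T)\big|\ge g(\mu)+c/\sqrt T$$
by the central limit theorem. Together with (1), this gives $\mathfrak R_T^*\ge c\sqrt T$.

### A.2 Noise on which swaps earn little

Fix a wall with $r=r_-\ge1$. If $r=\infty$, read $\mathcal E^-_{r-1}$ as the union of the spaces $\mathcal E^-_s$, which stabilize, and read $(1-\rho)^r$ and $\ell^{-2r}$ as zero.

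By the definition of $r_-$, there is an array $u$ with $\langle u,d\rangle=1$ that is orthogonal to every $\mathcal E^-_{r-1}\cap\mathbb R^{A_i}$. The orthogonal complement of an intersection is the sum of the complements. So there are arrays $w_1,\dots,w_M$ with
$$w_i\perp\mathcal E^-_{r-1},\qquad w_i=u\ \text{ on }A_i.\tag{10}$$

**Lemma 3.** *Let $w\perp\mathcal E^-_{r-1}$. There are a polynomial array $w(z)$ with $w(1)=w$, a number $\kappa$, and functions $\Phi_\rho:\mathcal S\to[-C,C]$ for $0\le\rho<1$, such that every move $e$ in $G$ from $s$ to $s'$ satisfies*
$$\big|\langle v(e),w(\rho)\rangle-\kappa-\Phi_\rho(s)+\rho\,\Phi_\rho(s')\big|\le C(1-\rho)^r.\tag{11}$$

*Proof.* The linear span of the swap polynomials is a submodule of $\mathbb R[z]^{DK}$. By the Smith normal form, it is generated by elements $\sigma_j(z)b_j(z)$, where the $b_j$ form a basis of $\mathbb R[z]^{DK}$ and the $\sigma_j$ are scalar polynomials, possibly zero.

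If $\sigma_j$ vanishes at $1$ to order less than $r$, then $b_j(1)\in\mathcal E^-_{r-1}$, so $\langle b_j(1),w\rangle=0$. Define $w(z)$ by the equations
$$\langle b_j(z),w(z)\rangle=\langle b_j(1),w\rangle\qquad\text{for all }j.$$
It is polynomial because the basis matrix has a polynomial inverse, and $w(1)=w$. For every swap $\delta$, the polynomial $\langle\delta(z),w(z)\rangle$ is then divisible by $(1-z)^r$, and is zero if $r=\infty$.

Since $w\perp\mathcal E$, the product $\langle p,w\rangle$ has the same value $\kappa$ for all $p\in\mathcal P$. Fix a loop move in each track. For each state $s$ of the track, fix a walk $e_0,e_1,\dots$ in the track that goes from $s$ to this loop and repeats it forever. Put
$$\Phi_\rho(s)=\sum_{n\ge0}\rho^n\big(\langle v(e_n),w(\rho)\rangle-\kappa\big),$$
and put $\Phi_\rho=0$ outside $G$. On the loop, the expression in parentheses is $O(1-\rho)$. Hence $\Phi_\rho$ is uniformly bounded.

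Compare the walk chosen for $s$ with the move $e$ followed by the walk chosen for $s'$. They eventually coincide, so they form a swap $\delta$. The left side of (11) equals $|\langle\delta(\rho),w(\rho)\rangle|$. Only finitely many swaps arise in this way, which proves the lemma. ∎

### A.3 The adversary

Apply Lemma 3 to each $w_i$. Let $k_0$ exceed the degrees of all the $w_i(z)$. Let $\ell>k_0$ and $J\le C\log T$ be integers with $\ell^{2J}\ge T$, and let $\varepsilon>0$ tend to zero with $T$. These parameters are chosen at the end.

For $1\le j\le J$ and $1\le l\le k_0$, put
$$\rho_{jl}=1-l\,\ell^{-2j},\qquad\beta_l=(-1)^{l-1}\binom{k_0}l .$$
The $k_0$-th finite difference of $w_i(z)$ vanishes, so
$$\sum_l\beta_l\,w_i(\rho_{jl})=w_i\qquad\text{for all }i,j.\tag{12}$$

Let $\sigma=c_0/\sqrt{J\log T}$ for a small constant $c_0$. With independent standard Gaussian variables $\xi_n^{ijl}$, define
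$$W_0^{ijl}=0,\qquad W_n^{ijl}=\rho_{jl}W^{ijl}_{n-1}+\sigma\ell^{-j}\xi_n^{ijl}.$$
Each $W_n^{ijl}$ has variance at most $\sigma^2$. For $\chi\in\{-1,0,1\}$, put
$$\widetilde x_n=\mu+\sum_{i,j,l}W_n^{ijl}\,w_i(\rho_{jl})+\chi\varepsilon u .$$
Clip its entries to a fixed closed subinterval of $(0,1)$ whose interior contains the entries of $\mu$. Given these means, draw the base rewards as independent Bernoulli variables. This adversary is oblivious.

Fix a policy with worst-case regret at most $R$, where $R\ge1$. Write $\mathbb E_\chi$ for expectation under adversary $\chi$. Let $N$ be the number of the player's moves that are not contained in $G$.

*The player's reward.* For a move $e$, multiply the expression inside the absolute value in (11), taken for $w_i$ and $\rho_{jl}$, by $W_n^{ijl}$. Call the sum of these products $\zeta_n(e)$. It is a centered Gaussian variable. Its standard deviation is at most $C\sigma\sqrt J$, and at most $C\sigma\sqrt J\,\ell^{-2r}$ if $e$ is in $G$.

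For small $c_0$, a union bound shows that the following hold for all $n$ and $e$ with probability at least $1-T^{-3}$: no clipping occurs, $|\zeta_n(e)|\le\gamma/2$, and $|\zeta_n(e)|\le\ell^{-2r}$ if $e$ is in $G$. Here $\gamma$ comes from Lemma 1. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C$ to the expected totals below.

Let $s_n$ be the state after period $n$. It is independent of the innovations of period $n+1$. So for each of the processes,
$$\mathbb E_\chi\big[W_n(\kappa+\Phi_\rho(s_{n-1})-\rho\Phi_\rho(s_n))\big]
=\mathbb E_\chi\big[W_n\Phi_\rho(s_{n-1})-W_{n+1}\Phi_\rho(s_n)\big].$$
These terms telescope, with total at most $C\sigma J\le C$. Lemma 1(a) now gives
$$\mathbb E_\chi\sum_tY_t\le Tg(\mu)-\frac\gamma2\mathbb E_\chi N+T\ell^{-2r}+\chi\varepsilon\,\mathbb E_\chi\sum_n\langle v_n,u\rangle+C .$$
For both arrays $p\in\{\nabla g_a,\nabla g_b\}$, (1) gives
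$$\mathbb E_\chi V_T(\widehat\mu_T)\ge Tg(\mu)+\chi\varepsilon\frac TD\langle p,u\rangle-C .$$
Taking $\chi=0$, we obtain
$$\mathbb E_0N\le C(R+T\ell^{-2r}).\tag{13}$$
Next add the bounds for $(\chi,p)=(1,\nabla g_b)$ and $(-1,\nabla g_a)$. This gives
$$2R\ge\varepsilon T/D-C\varepsilon T\cdot\mathrm{TV}-2T\ell^{-2r}-C,\tag{14}$$
where $\mathrm{TV}$ is the total variation distance between the laws of the arm sequence under $\chi=1$ and $\chi=-1$.

*The player's information.* We absorb the signal into the noise by a shift that follows the player's track. Let $I^i_n$ indicate that period $n$ starts in track $i$, with $I_n^i=0$ for $n\le0$. This sequence changes value at most $N+1$ times. With norms taken over $1\le n\le T/D$, every integer $k\ge1$ satisfies
$$\|(1-z)S_kI^i\|^2\le(N+1)/k,\qquad\|S_kI^i-I^i\|^2\le(N+1)k .$$
Define
$$H^{ij}=(S_{\ell^{2j-1}}-S_{\ell^{2j+1}})I^i\quad(j<J),\qquad H^{iJ}=S_{\ell^{2J-1}}I^i .$$
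Then $\sum_jH^{ij}=S_\ell I^i$, and
$$\|(1-z)H^{ij}\|^2\le C(N+1)\ell^{1-2j},\qquad\|H^{ij}\|^2\le C(N+1)\ell^{2j+1}.\tag{15}$$
For $j=J$, the second inequality uses $\ell^{2J}\ge T$.

Under $\chi$, put $\overline W_n^{ijl}=W_n^{ijl}+\chi\varepsilon\beta_lH_n^{ij}$. The shift is determined before period $n$ begins. By (12),
$$\widetilde x_n=\mu+\sum_{i,j,l}\overline W_n^{ijl}\,w_i(\rho_{jl})+\chi\varepsilon\Big(u-\sum_i(S_\ell I^i)_n\,w_i\Big).\tag{16}$$
Let $\mathbb Q_\chi$ be the joint law of $\overline W$, the arms and the observations. We bound $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\chi)$ by the chain rule, revealing $\overline W_n$ at the start of period $n$. The arm choices contribute nothing.

By (15), each Gaussian process contributes at most
$$\frac{\varepsilon^2\beta_l^2\ell^{2j}}{2\sigma^2}\,\mathbb E_0\|(1-\rho_{jl}z)H^{ij}\|^2\le\frac{C\varepsilon^2\ell}{\sigma^2}(\mathbb E_0N+1).$$

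For the observations, suppose that the moves of periods $n-\ell+1,\dots,n$ all lie in $G$. They then lie in one track, and by (10) the last term of (16) vanishes at every entry played in period $n$. There are at most $\ell(N+1)$ other periods. In each of them the clipped means differ by at most $C\varepsilon$ and stay away from 0 and 1. So the observations contribute at most $C\varepsilon^2\ell(\mathbb E_0N+1)$.

Summing over the $Mk_0J$ processes and using (13), we find
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{\pm1})\le C\varepsilon^2\ell J^2(\log T)\,(R+T\ell^{-2r}).\tag{17}$$

*Choice of parameters.* Put $\varepsilon=c_1(T\ell J^2\log T)^{-1/3}$ for a small constant $c_1$.

- If $r<\infty$, take $J=3r$ and $\ell=\lceil C_1(T\log T)^{1/(6r-1)}\rceil$. For $C_1$ large in terms of $c_1$, we have $\ell^{-2r}\le\varepsilon/(8D)$.
- If $r=\infty$, take $\ell=k_0+1$ and $J=\lceil\log T\rceil$.

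Suppose that $R\le\varepsilon T$. Then (17) is at most $Cc_1^3$. For small $c_1$, Pinsker's inequality makes the term containing $\mathrm{TV}$ in (14) at most $\varepsilon T/(4D)$. Hence $2R\ge\varepsilon T/(2D)-C$.

Whether or not $R\le\varepsilon T$, we conclude that
$$R\ge c\,\varepsilon T\ge c\,T^{\alpha(r)}/\log T .$$
This completes the proof of Theorem 2. ∎
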